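\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Decentralized Integral Controllability beyond D-Stability:\\
Feasible Pairings and Rate Limits for Linear Time-Invariant Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which input-output pairings of a stable rational process, square or with redundant inputs, admit decentralized offset-free control that remains stable when each actuator is independently detuned or switched off. With one integrator per loop, this question leads to D-stability. We allow all linear time-invariant controllers, including infinite-dimensional ones. A pairing is then feasible if and only if, with the paired gains made positive, all squared matrices of the steady-state gain are P-matrices. We also determine exactly which positive orders of integral action can be assigned to the actuators. For a feasible pairing with $m$ outputs, these orders define an exponent $\alpha_*\ge 2/m$ such that step errors of size $O(t^{-\alpha_*})$ are attainable. When $\alpha_*<1$, no such controller attains a better exponent in all actuator configurations. For finite-dimensional controllers we give a steady-state condition that is always necessary, and is sufficient outside a null set of gains. It does not require D-stability: on an open set of $5\times5$ gains with an eigenvalue in the open left half-plane, four PI controllers and one controller with a double integrator suffice.
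\end{abstract}

\section{Introduction}

Many systems in economics, ecology and engineering consist of units that adjust at their own speeds. Asking for stability at every choice of these speeds leads to the D-stable matrices, and to related classes such as the Volterra-Lyapunov stable matrices and the P-matrices, whose principal minors are all positive \cite{johnson}.

In process control, the corresponding property is Decentralized Integral Controllability (DIC) \cite{skogestad}. It asks for local controllers that remove steady-state offset and can be detuned or taken out of service independently. Positive principal minors of the steady-state gain are the classical requirement for tolerating loop failures \cite{grosdidier,gundes}. Arbitrary detuning asks for more. Campo and Morari \cite{campo} related it to D-stability and showed that the steady-state gain decides DIC outside a critical case, which was studied further in \cite{su2015}. Casasanta and Simpson-Porco \cite{casasanta} recently gave a Lyapunov proof that robust block D-stability is sufficient.

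Processes with redundant actuators were considered in \cite{su2025,tong}. Tong and Su \cite{tong} form a \emph{squared matrix} by choosing one actuator for each output, and show that Volterra-Lyapunov stability of every squared matrix implies an extended form of D-stability. They ask for necessary and sufficient conditions, for matrices and for systems, and for the fundamental limits of this control structure.

These D-stability criteria concern a single integrator in each loop. The requirement itself, no offset and stability under detuning, does not prescribe that choice. This study settles the system-level question for stable rational processes and arbitrary linear time-invariant (LTI) local controllers. There are three contributions.
\begin{itemize}
\item \emph{Feasibility.} With the paired gains made positive, a pairing is feasible if and only if every squared matrix is a P-matrix (Theorem~\ref{thm:feasible}). The test is finite and has no exceptional cases. The controller may have to be infinite-dimensional.
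\item \emph{Speed.} The attainable positive orders of integral action depend only on the steady-state gain, and we describe them exactly. If the orders cannot all reach one, the worst-case error over actuator configurations obeys a power-law limit, whose exponent we determine (Theorem~\ref{thm:rate}).
\item \emph{Finite-dimensional control.} Outside a null set of steady-state gains, a rational controller exists if and only if some attainable vector of orders lies in $\{1,2\}^n$, where $n$ is the number of inputs (Theorem~\ref{thm:rational}). This includes an open set of gains that are not D-stable (Corollary~\ref{cor:five}).
\end{itemize}
To our knowledge these results are new for square processes as well.

Several ingredients are known. Kellogg's eigenvalue wedge \cite{kellogg} and Matignon's criterion \cite{matignon} together imply that fractional integrators of order at most $2/m$ stabilize a \emph{static} square P-matrix of size $m\ge2$. See \cite{siami} for cyclic systems and \cite{kushel} for sector versions of D-stability. The convexity that we use is the standard convexity of the components of the complement of a closed coamoeba \cite{forsgard}, and our designs follow the low-gain principle \cite{davison}. The main new step is a converse, in the spirit of Bode's gain-phase relation \cite{bode}, that holds for every LTI controller. It is matched by a synthesis for dynamic processes that reaches the boundary allowed by the converse.

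\section{Decentralized Offset-Free Control for Non-Square Systems}

Consider $y=H(s)u$, where $H$ is a real, proper, rational $m\times n$ matrix with $n\ge m$ and no poles in $\Re s\ge0$. Put $A=H(0)$. A \emph{pairing} is a map $p$ from $\{1,\dots,n\}$ onto $\{1,\dots,m\}$, which assigns input $j$ to output $p(j)$. We fix a pairing and reverse the signs of inputs where needed, so that $A_{p(j)j}\ge0$ for all $j$.

For $z\in\C^n$, let $K(z)$ be the $n\times m$ matrix whose row $j$ has $z_j$ in column $p(j)$ and zeros elsewhere. Products, exponentials and inequalities of vectors are entrywise. We write $\C_+=\{\Re s>0\}$, $\zeta^\alpha=(\zeta^{\alpha_1},\dots,\zeta^{\alpha_n})$ with principal powers, and $z^J=\prod_{j\in J}z_j$. The indicator vector of $J$ is $\one_J$, and $\one=(1,\dots,1)$.

A \emph{controller} is a vector $c=(c_1,\dots,c_n)$ of meromorphic functions on $\C_+$ with $c_j(\bar s)=\overline{c_j(s)}$. This covers rational, delay and fractional-order controllers. With reference $r$, error $e=r-y$ and a constant detuning vector $\eps\in[0,1]^n$, the control law is
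\[
u_j=\eps_j\,c_j(s)\,e_{p(j)},\qquad j=1,\dots,n.
\]
The transfer matrices from $r$ to $e$ and to $u$ are $S_\eps=(I+HK(\eps c))^{-1}$ and $Q_\eps=K(\eps c)S_\eps$. They satisfy
\begin{equation}\label{eq:row}
S_\eps=I-HQ_\eps,\qquad
\text{row $j$ of }Q_\eps=\eps_jc_j\cdot\big(\text{row $p(j)$ of }S_\eps\big).
\end{equation}

\begin{definition}\label{def:dic}
A controller is \textbf{admissible} if, for every $\eps\in[0,1]^n$:
\begin{enumerate}
\item[(i)] $\det(I+HK(\eps c))\not\equiv0$, and $Q_\eps$ is holomorphic and bounded on $\C_+$;
\item[(ii)] whenever $\eps_j>0$, row $p(j)$ of $S_\eps(\sigma)$ tends to zero as $\sigma\downarrow0$.
\end{enumerate}
It is \textbf{uniformly admissible} if, in addition, $\sup_\eps\|Q_\eps\|_\infty<\infty$. The pairing is \textbf{feasible} if an admissible controller exists.
\end{definition}

\begin{note}
Since $H$ is stable, (i) is the usual $L^2$ stability of the loop. For a proper rational controller it is internal exponential stability, with $K(\eps c)$ realized minimally. Thus actuators of one output share their integrators, and unused integrators are removed, as in \cite{tong}. Condition (ii) holds whenever the step errors of the outputs still under control tend to zero. All controllers constructed below have this time-domain property.
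\end{note}

We measure the strength of integral action by
\[
\alpha_c(\sigma)=\Big(\frac{\log|c_j(\sigma)|}{\log(1/\sigma)}\Big)_{j=1}^n ,
\]
and say that $c$ has \emph{order} $\alpha$ if $\alpha_c(\sigma)\to\alpha$ as $\sigma\downarrow0$. Ordinary integrators have order $\one$. A general controller need not have an order.

\subsection{Squared Matrices and the Order Region}

\begin{definition}
A \textbf{selection} is a set $J$ of inputs on which $p$ is injective. Put $A_J=(A_{p(j)k})_{j,k\in J}$ and $a_J=\det A_J$, with $a_\emptyset=1$. The matrices $A_J$ with $|J|=m$ are the \textbf{squared matrices} of \cite{tong}, up to a simultaneous reordering of rows and columns.
\end{definition}

Every selection extends to one of size $m$. Hence all squared matrices are P-matrices exactly when
\begin{equation}\label{eq:P}
a_J>0\quad\text{for every selection }J. \tag{P}
\end{equation}
Expanding $\det(I_n+K(z)A)$ in principal minors gives
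\begin{equation}\label{eq:f}
f(z):=\det(I_m+AK(z))=\sum_{J\text{ a selection}}a_Jz^J .
\end{equation}
Other index sets contribute nothing, because their minors have two proportional rows. For the rest of this section, assume \eqref{eq:P}.

\begin{definition}
The \textbf{order region} of $A$ and its \textbf{critical exponent} are
\[
\Reg(A)=\{\alpha\in[0,\infty)^n:\ f(\rho\zeta^\alpha)\ne0\ \text{ for all }\rho\in(0,\infty)^n,\ \zeta\in\C_+\},
\qquad
\alpha_*=\sup_{\alpha\in\Reg(A)}\min_j\alpha_j .
\]
\end{definition}

In particular, $\one\in\Reg(A)$ means that no matrix $AK(\rho)$ with $\rho>0$ has an eigenvalue with negative real part. This is the non-strict form of the extended D-stability of \cite{tong}, with positive mixing coefficients. To describe the whole region, define
\[
\mu(\varphi)=\inf_{\rho>0}\frac{|f(\rho\ee^{\ii\varphi})|}{f(\rho)},\qquad\varphi\in\R^n .
\]
The infimum is unchanged if $\rho\ge0$ is allowed. By \eqref{eq:P}, $f(\rho\ee^{\ii\varphi})/f(\rho)$ is a convex combination of finitely many fixed exponentials. So $\mu$ is Lipschitz and even, with $\mu(0)=1$. Let $\Phi$ be the connected component of the open set $\{\mu>0\}$ that contains $0$.

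\begin{lemma}\label{lem:phase}
\begin{enumerate}
\item[(a)] Let $U\subset\C^d$ be open and connected, and let $\psi:U\to\C^n$ be holomorphic and real at some point. If $f(\rho\ee^{\psi(s)})\neq0$ for all $\rho>0$ and $s\in U$, then $\Im\psi(U)\subset\Phi$.
\item[(b)] The set $\Phi$ is convex, symmetric about $0$, and contained in $(-\pi,\pi)^n$.
\item[(c)] $\Reg(A)=\{\alpha\ge0:\frac\pi2\alpha\in\overline\Phi\}$, and its interior is $\{\alpha>0:\frac\pi2\alpha\in\Phi\}$. Moreover $[0,2/m]^n\subset\Reg(A)\subset[0,2]^n$. In particular, $\alpha_*$ is attained and $\alpha_*\ge2/m$.
\item[(d)] If $\alpha\in\Reg(A)$ and $|\theta|<\pi/2$, then $\mu(\theta\alpha)\ge(\frac12\cos\theta)^{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Absorbing a real vector into $\rho$, assume $\psi(s_0)=0$. The functions $F_\rho=f(\rho\ee^{\psi})/f(\rho)$ have no zeros, equal $1$ at $s_0$, and are bounded by $\exp\|\psi\|_1$. By the theorems of Montel and Hurwitz, $\inf_\rho|F_\rho(s)|>0$ for each $s\in U$. Since $f(\rho\ee^{\Re\psi(s)})\le f(\rho)\exp\|\psi(s)\|_1$, we get $\mu(\Im\psi(s))>0$. The set $\Im\psi(U)$ is connected and contains $0$, so it lies in $\Phi$.

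(b) Bochner's tube theorem \cite[Theorem 2.5.10]{hormander} states that a function holomorphic on $\R^n+\ii\Omega$, with $\Omega$ open and connected, extends holomorphically to $\R^n+\ii\operatorname{conv}\Omega$. Apply it to $1/f(\ee^w)$ with $\Omega=\Phi$. By the identity theorem, $f(\ee^w)$ has no zeros on the larger tube. Part (a) with $\psi(w)=w$ gives $\operatorname{conv}\Phi\subset\Phi$. Symmetry holds because $\mu$ is even. If $\varphi_j=\pm\pi$, the choice $\rho=\one_{\{j\}}/a_{\{j\}}$ shows that $\mu(\varphi)=0$.

(c) If $\alpha\in\Reg(A)$, part (a) with $\psi(\zeta)=\alpha\log\zeta$ gives $\theta\alpha\in\Phi$ for $|\theta|<\pi/2$. Conversely, if $\alpha\ge0$ and $\frac\pi2\alpha\in\overline\Phi$, then $\theta\alpha\in\Phi$ for $|\theta|<\pi/2$ by (b), so $\alpha\in\Reg(A)$. An open convex set is the interior of its closure, which gives the formula for the interior. Finally, let $\alpha\in[0,2/m]^n$ and $\theta=\arg\zeta$. All terms of $f(\rho\zeta^\alpha)$ have arguments between $0$ and $2\theta$. As $|2\theta|<\pi$, their sum is nonzero.

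(d) By the proof of (c), $f(\rho\zeta^\alpha)$ has no zeros on the convex set $[0,\infty)^n\times\C_+$. It therefore has a continuous logarithm that vanishes at $\rho=0$, and this logarithm is real at $\zeta=1$. Raise $\rho$ from zero one group $p^{-1}(i)$ at a time. Since $f$ is affine in the variables of each group, its value traces $m$ line segments that avoid the origin. The imaginary part of the logarithm thus has modulus less than $m\pi$. Hence $v(\zeta)=(f(\rho\zeta^\alpha)/f(\rho))^{1/(2m)}$ is holomorphic on $\C_+$, with $\Re v>0$ and $v(1)=1$. Harnack's inequality gives $\Re v(\ee^{\ii\theta})\ge\cos\theta/(1+|\sin\theta|)\ge\frac12\cos\theta$.
\end{proof}

Where $f(z)\ne0$, put $Q^0(z)=K(z)(I+AK(z))^{-1}$. For every $m\times n$ matrix $\Delta$,
\begin{equation}\label{eq:factor}
I+(A+\Delta)K(z)=\big(I+\Delta Q^0(z)\big)\big(I+AK(z)\big).
\end{equation}

\begin{lemma}\label{lem:res}
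Each entry of $f(z)Q^0(z)$ is a linear combination of the monomials $z^J$ over nonempty selections $J$. There is a constant $M_0$ such that, for $\rho\ge0$ and $\varphi\in\Phi$,
\[
\|Q^0(\rho\ee^{\ii\varphi})\|\le M_0\min(1,\|\rho\|_\infty)/\mu(\varphi).
\]
\end{lemma}

\begin{proof}
Jacobi's formula gives $fQ^0_{ji}=\partial f/\partial A_{ij}$, so the first claim follows from \eqref{eq:f}. For the second, use $\rho^J\le f(\rho)/a_J$ in general, and $\rho^J\le\|\rho\|_\infty f(\rho)$ when $\|\rho\|_\infty\le1$ and $J\ne\emptyset$.
\end{proof}

\section{Main Results}

Two lemmas connect the order region to the dynamic process. The first constrains every admissible controller, and the second constructs controllers that meet these constraints.

\begin{lemma}[Gain-Phase Lemma]\label{lem:converse}
Let $c$ be admissible. Then \eqref{eq:P} holds. As $\sigma\downarrow0$, each $c_j(\sigma)$ tends to $+\infty$, the vector $\alpha_c(\sigma)$ stays bounded, and each of its limit points $\alpha$ lies in $\Reg(A)$. If $c$ is uniformly admissible, then also $\frac\pi2\alpha\in\Phi$.
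\end{lemma}

\begin{proof}
See Appendix~\ref{app:converse}. Rescaling at low frequency shows that the vector of controller phases approaches $\Phi$, and the growth of the gains is an average of these phases.
\end{proof}

\begin{lemma}[Synthesis Lemma]\label{lem:synth}
Assume \eqref{eq:P}, and let $\alpha\in\Reg(A)$ have positive entries.
\begin{enumerate}
\item[(a)] If $\alpha$ is interior to $\Reg(A)$, then $c_j(s)=\eta s^{-\alpha_j}$ is uniformly admissible for all small $\eta>0$.
\item[(b)] Suppose that, for some integer $q\ge1$ and constant $M$,
\begin{equation}\label{eq:growth}
\|Q^0(\rho\zeta^\alpha)\|\le M(\cos\arg\zeta)^{-q}\qquad(\rho\ge0,\ \zeta\in\C_+).
\end{equation}
Then there are $\nu,\eta>0$ for which the following controller is admissible:
\begin{equation}\label{eq:design}
c_j(s)=\eta\big(1+(\nu/s)^{1/q}\big)^{q\alpha_j}.
\end{equation}
\end{enumerate}
In both cases $c$ has order $\alpha$. For every step reference and every fixed $\eps$ with $\eps_j>0$, the error satisfies $e_{p(j)}(t)=O(t^{-\alpha_j})$.
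\end{lemma}

\begin{proof}
See Appendix~\ref{app:synth}.
\end{proof}

\subsection{Illustrative Example: A Cyclic Process}\label{sec:cyclic}

Let $n=m\ge3$, $p(j)=j$ and $g>\sec(\pi/m)$. Let $A$ have unit diagonal, $A_{j+1,j}=-g$, $A_{1m}=g$, and zeros elsewhere. Then $f(z)=\prod_j(1+z_j)+g^m\prod_jz_j$, so \eqref{eq:P} holds. We claim that
\begin{equation}\label{eq:cyclic}
\alpha_*=\frac2\pi\theta_*,\qquad \theta_*=\arg\big(g\ee^{\ii\pi/m}-1\big)\in\Big(\frac\pi m,\frac\pi2\Big).
\end{equation}
The region $\Reg(A)$ is convex and invariant under permutations, so $\alpha_*$ is attained at a multiple of $\one$. It remains to find the smallest angle $\theta>0$ at which $f$ has a zero with $\arg(1/z_j)=\theta$ for all $j$. This is the fractional secant computation of \cite{siami}.

The choice $1/z_j=g\ee^{\ii\pi/m}-1$ gives a zero at $\theta_*$. Suppose there is a zero at some $\theta<\theta_*$. Then $\prod_j(1+1/z_j)=-g^m$, so the angles $\chi_j=\arg(1+1/z_j)\in(0,\theta)$ have mean at least $\pi/m$. The law of sines gives $|1+1/z_j|=\sin\theta/\sin(\theta-\chi_j)$. By convexity of $-\log\sin$,
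\[
g\ge\frac{\sin\theta}{\sin(\theta-\pi/m)}>\frac{\sin\theta_*}{\sin(\theta_*-\pi/m)}=g,
\]
a contradiction. This proves \eqref{eq:cyclic}. For $m=3$ and $g=4$ it gives $\alpha_*\approx0.82$. For every $m\ge3$, $\alpha_*\to2/m$ as $g\to\infty$.

\subsection{Illustrative Example: A \texorpdfstring{$5\times5$}{5x5} Process with Unequal Orders}\label{sec:five}

Let $p(j)=j$, $\kappa=0.01$, $\gamma=1-\kappa$, and
\begin{equation}\label{eq:five}
A^\circ=\begin{bmatrix}
1&0&0&0&25\\
\gamma&1&0&0&25\\
\gamma&\gamma&1&0&25\\
\gamma&\gamma&\gamma&1&25\\
\gamma&\gamma&\gamma&\gamma&25
\end{bmatrix}.
\end{equation}
We show that every $A$ near $A^\circ$ satisfies \eqref{eq:P}, $\one\notin\Reg(A)$ and $(1,1,1,1,2)\in\Reg(A)$.

\medskip\noindent\textit{Step 1: The principal minors.}
Principal submatrices that omit index $5$ are unit lower triangular. The others become upper triangular when $\gamma/25$ times the last column is subtracted from each remaining column. Hence, for $A^\circ$,
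\[
f=f_0+z_5f_1,\qquad f_0=\prod_{l=1}^4(1+z_l),\qquad f_1=25\prod_{l=1}^4(1+\kappa z_l).
\]
All $32$ coefficients are positive, so \eqref{eq:P} holds near $A^\circ$.

\medskip\noindent\textit{Step 2: Order $\one$ is excluded.}
We have
\[
\det(sI+A^\circ)=s^5+29s^4+7s^3+4.015s^2+1.0001s+2.5\cdot10^{-7}.
\]
Its third Hurwitz determinant is $29(7\cdot4.015-29\cdot1.0001)-4.015^2+29\cdot2.5\cdot10^{-7}<0$. By continuity, this determinant would be nonnegative if all roots had $\Re s\le0$. So $A^\circ$ has an eigenvalue with negative real part, and so does every nearby matrix.

\medskip\noindent\textit{Step 3: Order $(1,1,1,1,2)$ is allowed.}
Let $z_l=\rho_l\zeta$ for $l\le4$ and $z_5=\rho_5\zeta^2$. Since $f>0$ for real $\zeta>0$, conjugation reduces the claim to $\theta=\arg\zeta\in(0,\pi/2)$. Put
\[
\beta_l=\arg(1+z_l)-\arg(1+\kappa z_l),\qquad \tau_l=\frac{\Im z_l}{(1+|z_l|)^2},\qquad\tau=\sum_{l=1}^4\tau_l .
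\]
Then $\sin\beta_l=\gamma\Im z_l/(|1+z_l||1+\kappa z_l|)\ge\kappa\tau_l$ and $\sin\arg(1+\kappa z_l)\ge\kappa\tau_l$. Hence $\kappa\tau_l\le\beta_l\le\theta-\kappa\tau_l$, and
\begin{equation}\label{eq:margin}
|\arg(z_5f_1/f_0)|=\Big|2\theta-\sum_l\beta_l\Big|\le2\theta-\kappa\tau .
\end{equation}

Now let $\|A-A^\circ\|\le\delta$, and write the polynomial of $A$ as $\tilde f_0+z_5\tilde f_1$. Then $\tilde f_0/f_0-1$ is a real multi-affine polynomial, with coefficients $O(\delta)$, in the variables $z_l/(1+z_l)$. The same holds for $\tilde f_1/f_1-1$ in the variables $\kappa z_l/(1+\kappa z_l)$. These variables lie in the unit disc, and their imaginary parts lie in $[0,2\tau_l/\kappa]$. Both ratios are therefore $1+O(\delta)$ with argument $O(\delta\tau)$, uniformly in $\rho$ and $\zeta$. For small $\delta$, \eqref{eq:margin} gives $|\arg(z_5\tilde f_1/\tilde f_0)|\le2\theta<\pi$. Thus $\tilde f_0+z_5\tilde f_1\ne0$.

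\subsection{Feasibility, Rate Limits and Rational Controllers}

\begin{theorem}\label{thm:feasible}
Let $H$ be stable, proper and rational, with input signs chosen so that $A_{p(j)j}\ge0$. The pairing is feasible in the sense of Definition~\ref{def:dic} if and only if every squared matrix of $A=H(0)$ is a P-matrix. In that case, for each $0<a<2/m$, the identical controllers $c_j(s)=\eta s^{-a}$ are uniformly admissible for all small $\eta>0$.
\end{theorem}

\begin{proof}
Necessity is part of Lemma~\ref{lem:converse}. Under \eqref{eq:P}, the point $a\one$ is interior to $\Reg(A)$ by Lemma~\ref{lem:phase}(c), and Lemma~\ref{lem:synth}(a) applies.
\end{proof}

For an admissible controller and a selection $J$ of size $m$, let $E_J(t)$ be the matrix of step errors when exactly the actuators in $J$ operate, at full gain. Its Laplace transform is $S_{\one_J}(s)/s$. Put $\mathcal E(t)=\max_{|J|=m}\|E_J(t)\|$. For a square process this is the step error of the nominal closed loop, with no detuning and no failures.

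\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:feasible}, assume \eqref{eq:P}.
\begin{enumerate}
\item[(a)] A vector $\alpha\in(0,\infty)^n$ is the order of an admissible controller if and only if $\alpha\in\Reg(A)$.
\item[(b)] It is the order of a uniformly admissible controller if and only if it is interior to $\Reg(A)$.
\item[(c)] There is an admissible controller for which, at every fixed $\eps$, the step errors of all outputs still under control are $O(t^{-\alpha_*})$. If $\alpha_*<1$, then every admissible controller, whether or not it has an order, satisfies
\begin{equation}\label{eq:lower}
\int_0^T\mathcal E(t)\,dt\ge T^{\,1-\alpha_*-o(1)}\qquad(T\to\infty).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in (a) and (b) follows from Lemmas~\ref{lem:converse} and~\ref{lem:phase}(c). If $\alpha\in\Reg(A)$, Lemmas~\ref{lem:phase}(d) and~\ref{lem:res} give \eqref{eq:growth} with $q=2m$. Lemma~\ref{lem:synth} now gives sufficiency in both parts. Applied to a vector that attains $\alpha_*$, it also gives the first claim of (c).

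Let $c$ be any admissible controller. By Lemma~\ref{lem:converse}, $\min_jc_j(\sigma)\le\sigma^{-\alpha_*-o(1)}$ as $\sigma\downarrow0$. For each small $\sigma$, choose a minimizing index $j$ and a selection $J\ni j$ of size $m$. Column $p(j)$ of $S_{\one_J}(\sigma)^{-1}$ has norm $O(c_j(\sigma))$, and $S_{\one_J}(\sigma)$ maps this column to a unit vector. Therefore
\begin{equation}\label{eq:laplace}
\int_0^\infty\ee^{-\sigma t}\mathcal E(t)\,dt\ge\frac{\|S_{\one_J}(\sigma)\|}{\sigma}\ge\sigma^{\alpha_*-1+o(1)} .
\end{equation}
The finitely many matrices $S_{\one_J}$ are bounded on $\C_+$. Plancherel's theorem on the line $\Re s=\sigma/2$ gives $\int_0^\infty\ee^{-\sigma t}\mathcal E(t)^2dt=O(1/\sigma)$. By the Cauchy-Schwarz inequality, the part of the integral in \eqref{eq:laplace} over $t>T$ is $O(\ee^{-\sigma T/2}/\sigma)$. With $\sigma=4(\log T)/T$ this part tends to zero, and \eqref{eq:lower} follows.
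\end{proof}

For $\alpha\in\{1,2\}^n$, let $\mathcal A_\alpha\subset\R^{m\times n}$ be the set of matrices $A$ that satisfy \eqref{eq:P} and $\alpha\in\Reg(A)$. Let $\mathcal N$ be the union of the boundaries of these sets. Each $\mathcal A_\alpha$ is defined by a first-order formula over the reals, so it is semialgebraic, and its boundary has dimension less than $mn$ \cite[Chapter 2]{bcr}. Thus $\mathcal N$ is closed and has measure zero.

\begin{theorem}\label{thm:rational}
Consider the setting of Theorem~\ref{thm:feasible}.
\begin{enumerate}
\item[(a)] If a rational admissible controller exists, then $A\in\mathcal A_\alpha$ for some $\alpha\in\{1,2\}^n$.
\item[(b)] If $A$ is interior to $\mathcal A_\alpha$, then $c_j(s)=\eta(1+\nu/s)^{\alpha_j}$ is admissible for suitable $\nu,\eta>0$.
\end{enumerate}
Consequently, for $A\notin\mathcal N$, a rational admissible controller exists if and only if \eqref{eq:P} holds and $\Reg(A)\cap\{1,2\}^n\ne\emptyset$.
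\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:converse}, \eqref{eq:P} holds, each $c_j$ has a pole of some order $\alpha_j\ge1$ at the origin, and $\alpha\in\Reg(A)\subset[0,2]^n$.

(b) By Lemma~\ref{lem:synth}(b), it suffices to prove \eqref{eq:growth} with $q=1$. Choose $\delta>0$ so that adding any $t\in[-\delta,\delta]$ to a single entry of $A$ keeps the matrix in $\mathcal A_\alpha$. Fix $\rho>0$ and indices $i,j$, and put $h(\zeta)=\delta\,Q^0_{ji}(\rho\zeta^\alpha)$. By \eqref{eq:factor}, adding $t$ to $A_{ij}$ multiplies $f$ by $1+tQ^0_{ji}$. Hence $h$ omits $(-\infty,-1]\cup[1,\infty)$ on $\C_+$.

It follows that $v=\sqrt{(1+h)/(1-h)}$ maps $\C_+$ holomorphically into itself, and the positive axis into itself. The hyperbolic distance in $\C_+$ from $\zeta$ to the positive axis is an increasing function of $|\arg\zeta|$. So the Schwarz-Pick lemma gives $|\arg v(\zeta)|\le|\arg\zeta|$. Moreover $|v^2+1|\ge|v|\Re(v+1/v)=(1+|v|^2)\cos\arg v$. Therefore
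\[
|h(\zeta)|=\frac{|v^2-1|}{|v^2+1|}\le\frac1{\cos\arg\zeta}.
\]
The bound does not depend on $\rho$, $i$ or $j$, and it extends to $\rho\ge0$ by continuity. This proves \eqref{eq:growth} with $q=1$.
\end{proof}

\begin{corollary}\label{cor:five}
Let $H$ be a stable, proper, rational $5\times5$ process with $H(0)$ sufficiently close to the matrix \eqref{eq:five}, paired along the diagonal. Then $H(0)$ has an eigenvalue with negative real part, and no controller of order $\one$ is admissible. Nevertheless,
\[
c_1=\dots=c_4=\eta(1+\nu/s),\qquad c_5=\eta(1+\nu/s)^2
\]
is admissible for suitable $\nu,\eta>0$. It gives exponential stability, and zero offset in the active loops, for every $\eps\in[0,1]^5$.
\end{corollary}

\begin{proof}
Combine Section~\ref{sec:five} with Theorems~\ref{thm:rate}(a) and~\ref{thm:rational}(b).
\end{proof}

\section{Discussion and Open Problems}

The results give the two classical pairing conditions separate roles. The signs of the minors $a_J$ decide whether a pairing is feasible at all. For fixed $m$ there are $O(n^m)$ of them, and one nonpositive minor certifies infeasibility. Extended D-stability, in its non-strict form, decides whether a feasible pairing admits the particular order $\one$. Theorem~\ref{thm:rate}(a) includes the critical cases, though the controller that it supplies there is irrational.

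Leaving order $\one$ has a cost. If $\alpha_*<1$, no rational controller is admissible, and \eqref{eq:lower} rules out $\mathcal E(t)=O(t^{-b})$ for every $b>\alpha_*$. For a square process, tolerance of arbitrary detuning then slows the nominal response. By Section~\ref{sec:cyclic}, $2/m$ is the best exponent valid for all feasible pairings with $m\ge3$ outputs.

Double integrators retain exponential convergence but lose uniformity. A vector with an entry equal to $2$ is never interior to $\Reg(A)$, so $\sup_\eps\|Q_\eps\|_\infty=\infty$ for such controllers. By Theorem~\ref{thm:rate}(b) and Lemma~\ref{lem:synth}(a), a rational uniformly admissible controller exists if and only if \eqref{eq:P} holds and $\one$ is interior to $\Reg(A)$.

All statements concern LTI controllers and constant detuning. We have not given an explicit algebraic test for membership in $\Reg(A)$, so we do not settle the matrix version of the problem in \cite{tong}. One gap also remains at the system level.

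\medskip\noindent\textbf{Open Problem: Rational Controllers on the Exceptional Set}

Suppose that $A$ belongs to some $\mathcal A_\alpha$ but is interior to none. Determine which processes $H$ with $H(0)=A$ have a rational admissible controller, and whether finitely many derivatives of $H$ at the origin decide this.

\section{Conclusion}

For stable rational processes under decentralized LTI control, a sign-normalized pairing is feasible exactly when its squared matrices are P-matrices. The order region of the steady-state gain gives all attainable positive orders of integral action, and it gives the optimal worst-case decay exponent when $\alpha_*<1$. Outside a null set of gains, its points in $\{1,2\}^n$ decide whether a finite-dimensional controller exists. Screening pairings by D-stability therefore discards feasible ones, including some that need only one additional integrator.

\appendix

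\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

\subsubsection*{Nonsingularity}
Let $J$ be a nonempty selection and $\eps=\one_J$. The rows of $Q_\eps$ outside $J$ vanish. Restrict $HQ_\eps=I-S_\eps$ to the rows and columns in $p(J)$. Condition (ii) gives
\[
H(\sigma)_{p(J),J}\;Q_\eps(\sigma)_{J,p(J)}\to I\qquad(\sigma\downarrow0).
\]
Since $Q_\eps$ is bounded, $a_J\ne0$. In particular, $A_{p(j)j}>0$ for every $j$.

\subsubsection*{Single Loops}
Put $L_j=H_{p(j)j}c_j$. For $\eps=t\one_{\{j\}}$ with $0<t\le1$, diagonal entry $p(j)$ of $S_\eps$ equals $1/(1+tL_j)$. This entry is holomorphic on $\C_+$, so $L_j$ omits $(-\infty,-1]$. Near a pole, $L_j$ would take every value of large modulus, so it has no poles in $\C_+$. Hence
\[
\ell_j=\log(1+L_j)
\]
is holomorphic on $\C_+$, real on the positive axis, and satisfies $|\Im\ell_j|<\pi$.

By (ii), $|L_j(\sigma)|\to\infty$. Since $L_j(\sigma)>-1$, the limit is $+\infty$. Thus $c_j=L_j/H_{p(j)j}$ is holomorphic in $\C_+$ near the origin, and
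\begin{equation}\label{eq:ell}
c_j(\sigma)\to+\infty,\qquad\log c_j(\sigma)=\ell_j(\sigma)+O(1).
\end{equation}
Near the origin in $\C_+$, both $I+HK(\eps c)$ and its inverse are holomorphic. Its determinant therefore has no zeros there, for any $\eps\in[0,1]^n$.

\subsubsection*{Positivity}
Fix a small $\sigma>0$. The determinant $\det(I+H(\sigma)K(\eps c(\sigma)))$ is real, nonzero and continuous in $\eps$, and it equals $1$ at $\eps=0$. So it is positive. Given $\rho\ge0$, the detuning
\begin{equation}\label{eq:detune}
\eps_j=\rho_j/c_j(\sigma)
\end{equation}
lies in $[0,1]^n$ for small $\sigma$. Letting $\sigma\downarrow0$ gives $f(\rho)\ge0$. Taking $\rho=t\one_J$ with $t\to\infty$ gives $a_J\ge0$. Together with $a_J\neq0$, this proves \eqref{eq:P}.

\subsubsection*{Rescaling}
Let $\ell=(\ell_1,\dots,\ell_n)$ and $\psi_\sigma(s)=\ell(\sigma s)-\ell(\sigma)$. These functions vanish at $s=1$ and have uniformly bounded imaginary parts. By the Borel-Carath\'eodory inequality they are locally uniformly bounded on $\C_+$. Let $\psi$ be a locally uniform limit along a sequence $\sigma\downarrow0$. For $\rho>0$ and $\eps$ as in \eqref{eq:detune},
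\[
\eps_jc_j(\sigma s)=\rho_j\,\frac{H_{p(j)j}(\sigma)}{H_{p(j)j}(\sigma s)}\,
\frac{\ee^{\ell_j(\sigma s)}-1}{\ee^{\ell_j(\sigma)}-1}\ \longrightarrow\ \rho_j\ee^{\psi_j(s)}
\]
locally uniformly along this sequence. So $f(\rho\ee^{\psi(s)})$ is a locally uniform limit of the determinants $\det(I+HK(\eps c))(\sigma s)$, which are eventually zero-free on each compact set. Its value at $s=1$ is $f(\rho)>0$. By Hurwitz's theorem it has no zeros, and Lemma~\ref{lem:phase}(a) gives $\Im\psi(\C_+)\subset\Phi$.

Every sequence $\sigma\downarrow0$ has a subsequence along which such a limit exists. Hence, for each fixed $\theta\in(0,\pi/2)$,
\begin{equation}\label{eq:dist}
\operatorname{dist}\big(\Im\ell(\sigma\ee^{-\ii\theta}),\Phi\big)\to0\qquad(\sigma\downarrow0).
\end{equation}

\subsubsection*{Averaging}
Write $\ell(\ee^{x+\ii y})=X(x,y)+\ii Y(x,y)$. Integrate the Cauchy-Riemann equation $\partial_xX=\partial_yY$ over $[\log\sigma,0]\times[-\theta,0]$. Since $Y(x,0)=0$,
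\[
\int_{\log\sigma}^0Y(x,-\theta)\,dx=\int_{-\theta}^0\big(X(\log\sigma,y)-X(0,y)\big)\,dy=\theta\,\ell(\sigma)+O(1).
\]
The last step uses $X(\log\sigma,y)-\ell(\sigma)=\Re\psi_\sigma(\ee^{\ii y})=O(1)$. By \eqref{eq:ell},
\[
\theta\,\alpha_c(\sigma)=\frac1{\log(1/\sigma)}\int_{\log\sigma}^0Y(x,-\theta)\,dx+o(1).
\]
As $Y$ is bounded, so is $\alpha_c(\sigma)$. The distance to $\Phi$ is a convex function, so Jensen's inequality and \eqref{eq:dist} give $\theta\alpha\in\overline\Phi$ for every limit point $\alpha$. Also $\alpha\ge0$ by \eqref{eq:ell}. Letting $\theta\uparrow\pi/2$ and using Lemma~\ref{lem:phase}(c) gives $\alpha\in\Reg(A)$.

\subsubsection*{The Uniform Case}
Suppose that $\|Q_\eps\|_\infty\le M$ for all $\eps$. Passing to the limit in the rescaling step gives $\|Q^0(\rho\ee^{\psi(s)})\|\le M$. Apply \eqref{eq:factor} with $\Delta=A(\operatorname{diag}(\ee^w)-I)$, where $w\in\C^n$. There is $\delta>0$, depending only on $M$ and $A$, such that $f(\rho\ee^{\psi(s)+w})\ne0$ for $\|w\|<\delta$. Lemma~\ref{lem:phase}(a), in the variables $(s,w)$, gives $\Im\psi(s)+\xi\in\Phi$ for all real $\xi$ with $\|\xi\|<\delta$. Repeating the averaging step with $\Phi-\xi$ in place of $\Phi$ gives $\frac\pi2\alpha+\xi\in\overline\Phi$. Hence $\frac\pi2\alpha$ lies in the interior of $\overline\Phi$, which is $\Phi$. \qed

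\section{Proof of Lemma~\ref{lem:synth}}\label{app:synth}

\subsubsection*{Setup}
Let $\Sigma_\theta=\{s\ne0:|\arg s|\le\theta\}$. Choose $\theta_1\in(\pi/2,\pi)$ so that $H$ has no poles in $\Sigma_{\theta_1}$. On this sector, $\Delta(s)=H(s)-A$ satisfies $\|\Delta(s)\|\le C_1\min(1,|s|)$ for some constant $C_1$. Write $z=\eps c(s)$. By \eqref{eq:factor}, the loop is nonsingular at every point where $f(z)\ne0$ and
\begin{equation}\label{eq:small}
\|\Delta(s)Q^0(z)\|\le\tfrac12 .
\end{equation}
At such points $Q_\eps=Q^0(I+\Delta Q^0)^{-1}$, so $\|Q_\eps(s)\|\le2\|Q^0(z)\|$. We show in each case that $Q_\eps$ is holomorphic and bounded on a sector $\Sigma_{\theta_0}$ with $\theta_0>\pi/2$.

\subsubsection*{Case (a)}
Choose $\theta_0\in(\pi/2,\theta_1]$ with $\theta_0\alpha\in\Phi$. Then $\mu(\theta\alpha)$ has a positive minimum over $|\theta|\le\theta_0$. By Lemma~\ref{lem:res}, $\|Q^0(z)\|\le C_2\min(1,\|z\|_\infty)$ on $\Sigma_{\theta_0}$, with $C_2$ independent of $\eps$ and $\eta$. So \eqref{eq:small} holds for $|s|\le1/(2C_1C_2)$. For larger $|s|$ we have $\|z\|_\infty=O(\eta)$, and \eqref{eq:small} holds once $\eta$ is small. Thus $\|Q_\eps\|\le2C_2$ on $\Sigma_{\theta_0}$ for all $\eps$.

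\subsubsection*{Case (b)}
Put $w=(\nu/s)^{1/q}$, $\zeta=(1+w)^q$, $b=\pi/(2q)$ and $\chi=|\arg(1+w)|$. For $s\in\Sigma_{\pi/2}$ we have $\chi\le|\arg w|\le b$ and
\[
|1+w|\sin(b-\chi)=\sin b+|w|\sin(b-|\arg w|)\ge\sin b .
\]
Consequently
\[
\cos\arg\zeta=\sin\big(q(b-\chi)\big)\ge\sin(b-\chi)\ge\frac{\sin b}{1+|w|}.
\]
So $\zeta\in\C_+$, $z=\eta\eps\zeta^\alpha$, and $f(z)\ne0$ by Lemma~\ref{lem:phase}(d). By \eqref{eq:growth}, $\|Q^0(z)\|\le C_3(1+\nu/|s|)$, with $C_3$ independent of $\nu$, $\eta$ and $\eps$. Taking $\nu=1/(4C_1C_3)$ ensures \eqref{eq:small} on the part of $\Sigma_{\pi/2}$ where $|s|\le\nu$.

On the part of $\Sigma_{\theta_1}$ where $|s|\ge\nu$, we have $\|z\|_\infty\le4^q\eta$. Since $f(0)=1$ and $Q^0(0)=0$, a small $\eta$ ensures there that $f(z)\neq0$, that $Q^0(z)$ is bounded, and that \eqref{eq:small} holds. The choices of $\nu$ and $\eta$ do not depend on $\eps$.

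Now fix $\eps$, and let $d$ be the largest value of $\sum_{j\in J}\alpha_j$ over selections with $\eps^J>0$. As $s\to0$ in $\Sigma_{\theta_1}$, we have $|1+w|\to\infty$. By \eqref{eq:f} and \eqref{eq:P}, $f(z)/(1+w)^{qd}$ tends to a positive constant, while $z^J=O(|1+w|^{qd})$ for every selection $J$. The first claim of Lemma~\ref{lem:res} shows that $Q^0(z)$ stays bounded. Since $\Delta(s)\to0$, there is $s_1\in(0,\nu)$ such that $Q_\eps$ is holomorphic and bounded on the part of $\Sigma_{\theta_1}$ where $|s|\le s_1$.

In the remaining range $s_1\le|s|\le\nu$, the determinant $\det(I+HK(\eps c))$ is nonzero on $\Sigma_{\pi/2}$. By compactness it is nonzero in this range on a slightly wider sector. This gives the required $\theta_0$, which may depend on $\eps$.

\subsubsection*{Decay of the Error}
In both cases the controller has order $\alpha$, and condition (i) holds. Let $\eps_j>0$. By \eqref{eq:row}, row $p(j)$ of $S_\eps$ is bounded on $\Sigma_{\theta_0}$ and is $O(|s|^{\alpha_j})$ near the origin. This proves (ii), and shows that the row is $O(|s|^{\alpha_j})$ throughout the sector.

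For a step reference $r$, the error has transform $S_\eps(s)r/s$. Deform the Laplace inversion contour to the path $\Gamma$ formed by the arc $|s|=1/t$, $|\arg s|\le\theta_0$, and the rays $\arg s=\pm\theta_0$, $|s|\ge1/t$. Since $\cos\theta_0<0$, the substitution $s'=st$ gives
\[
|e_{p(j)}(t)|\le C\int_\Gamma|\ee^{st}|\,|s|^{\alpha_j-1}\,|ds|=C'\,t^{-\alpha_j},
\]
with finite constants $C$ and $C'$ that do not depend on $t$. \qed

\end{document}
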